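# On the Hardness of Maximum Min-Cost-Flows: A Short Proof via Maximum Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the supplies and demands of a flow network may vary within given intervals. The Maximum Min-Cost-Flow Problem (MaxMCF) asks for the balanced choice whose cheapest flow is most expensive. Hoppmann-Baum proved that MaxMCF and its uncapacitated case, MaxTP, are NP-hard. With a second reduction, he proved that MaxMCF is APX-hard once a connectedness-condition is removed. We derive all of these statements from one short reduction from Maximum Cut, which preserves the optimal value. Its networks are uncapacitated and complete bipartite, with lengths in $\{0,1\}$. Hence APX-hardness holds for MaxTP as well, and under the connectedness-condition, which answers the two questions left open in that paper. Adding two nodes shows that, unless P = NP, none of these problems can be approximated within any factor in polynomial time.

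**KEYWORDS**
approximation hardness, bilevel programming, interval transportation problem, maximum cut, minimum cost flow

## 1 INTRODUCTION

A minimum cost flow can be computed efficiently when all supplies and demands are known. The operator of a network, however, may know only an interval for each of them. This happens in natural gas transport [8, 9], where it raises the question of how expensive the worst balanced scenario can be.

Hoppmann-Baum [10] studied the complexity of this question. His main results are that MaxMCF and MaxTP are NP-hard [10, Theorems 2 and 3] and that the variant MaxMCF-CC, in which some scenarios may admit no flow, is APX-hard [10, Theorem 4]. The first proof starts from Partition, the second from Maximum Independent Set in graphs of bounded degree. Both bring an arbitrary solution into a normal form. For APX-hardness this takes two rounds of modifications, with case distinctions and a rerouting procedure, because the flow has to remain optimal while the supplies change.

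We replace the two reductions by a single one that needs no normal form. Its analysis consists of two lemmas. The first counts sinks to show that a large cut yields an expensive scenario. The second writes down one flow for each scenario and observes that its cost is an average of cut sizes. The only external result used is the hardness of Maximum Cut.

Section 2 fixes the terminology, and Section 3 reviews earlier work and the origin of our ingredients. The complete proof is in Section 4. Section 5 adds an extension that excludes every approximation factor, and Section 6 closes with open questions.

## 2 PROBLEM DEFINITIONS

We follow [10]. A flow network is a directed graph $(V,A)$ with lengths $\ell_a$, capacities $c_a\in[0,\infty]$, and disjoint sets $V^+$ of sources and $V^-$ of sinks. Let supplies $b_v\ge 0$ on $V^+$ and demands $b_v\le 0$ on $V^-$ be given, and put $b_v=0$ at all other nodes. The Min-Cost-Flow Problem (MCF) induced by $b$ is

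$$
\begin{aligned}
\min\ & \sum_{a\in A}\ell_a f_a\\
\text{s.t. } & \sum_{a\in\delta^+(v)}f_a-\sum_{a\in\delta^-(v)}f_a=b_v && \forall v\in V,\\
& 0\le f_a\le c_a && \forall a\in A,
\end{aligned}
$$

where $\delta^+(v)$ contains the arcs leaving $v$ and $\delta^-(v)$ those entering it.

Now let each source carry an interval of supplies and each sink an interval of demands. A vector $b$ is *feasible* if it respects these intervals and its entries sum to zero. A *feasible solution* is a pair $(b,f)$ in which $b$ is feasible and $f$ is an optimal flow for the induced MCF instance. Its cost is $c(b,f):=\sum_{a\in A}\ell_af_a$. Three problems ask for a feasible solution of maximum cost.

- **MaxMCF** assumes the *connectedness-condition*: every source reaches every sink along a directed path of uncapacitated arcs.
- **MaxTP**, the Maximum Transportation Problem, is the special case of MaxMCF in which all arcs are uncapacitated.
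- **MaxMCF-CC** is the generalization of MaxMCF in which the connectedness-condition is not required.

Thus every hardness result for MaxTP holds for the other two problems as well. As usual, the inputs and outputs of algorithms are rational.

## 3 RELATED WORK

MaxTP goes back to Hennig and Schwarz [8], and the closest predecessor of this paper is [10]. That paper also treats the minimization variant, which, as noted there, is a linear program in $(b,f)$. In interval programming, the optimum of MaxTP is known as the worst finite optimal value of an interval transportation problem. Garajová and Rada [6] established NP-hardness for further formulations of it; see [13] for a recent account and for heuristics. Rada et al. [12] give a short proof of strong NP-hardness, from Longest Path, for a different model in which the capacities vary and the supplies and demands are fixed. We are not aware of another proof of the APX-hardness theorem of [10].

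The link between uncertain supplies and hard cut problems is familiar from robust network design. Chekuri et al. [4] use graph expansion to prove coNP-hardness for the single-source hose model. Cacchiani et al. [3] study the NP-hard cut separation problem that arises for interval supplies and demands. Whether given capacities suffice for all scenarios can be phrased as whether a MaxMCF instance has optimal value zero. For capacitated networks, the phenomenon in Section 5 is therefore implicit in this line of work.

Our reduction combines three classical devices. Garey, Johnson, and Stockmeyer [7] reduce Maximum Cut to Minimum Bisection by adding isolated vertices and complementing the graph, and our network encodes this complement. Representing a capacitated arc by a node of fixed demand is a standard transformation [1]. Writing distances on a line as an average of threshold cuts is equally standard [5]. We need no theorem about any of these devices, since every step is verified directly.

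## 4 COMPLEXITY OF MAXTP AND MAXMCF

The following statement contains Theorems 2, 3, and 4 of [10].

**Theorem 1.** *MaxTP, MaxMCF, and MaxMCF-CC are strongly NP-hard and APX-hard, even on complete bipartite networks with lengths in $\{0,1\}$ and all demands fixed to one unit.*

Our starting point is the following problem.

**Definition 1.** Let $H=(W,E)$ be a simple undirected graph. For $T\subseteq W$, let $\delta(T)$ be the set of edges with exactly one end in $T$. The Maximum Cut Problem (MaxCut) asks for a set $T$ maximizing $|\delta(T)|$. We write $\mu(H)$ for the maximum.

**Theorem 2** ([7, 11]; see also [2]). *MaxCut is APX-complete, and it is NP-complete to decide for given $H$ and $K$ whether $\mu(H)\ge K$.*

Given a graph with $n\ge1$ vertices, add $n$ isolated vertices and call the result $H=(W,E)$, so that $|W|=2n$. The new vertices do not affect the size of any cut. The MaxTP instance $I_H$ is defined as follows.

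- Every $x\in W$ is a source with supply interval $[n,3n]$.
- Every ordered pair $(x,y)\in W\times W$, including those with $x=y$, has a sink $t_{xy}$ with demand interval $[-1,-1]$.
- An uncapacitated arc leads from every source to every sink. The arc $(x,t_{xy})$ has length $0$, and so does $(y,t_{xy})$ if $\{x,y\}\notin E$. All other arcs have length $1$.

There are $4n^2$ sinks, so supplies $b_x\in[n,3n]$ are feasible exactly when $\sum_{x\in W}b_x=4n^2$. Since the network is complete bipartite, each such choice admits an optimal flow.

**Lemma 1.** *For every $T\subseteq W$, the instance $I_H$ has a feasible solution $(b,f)$ with $c(b,f)\ge|\delta(T)|$.*

*Proof.* By moving added vertices into or out of $T$, we may assume that $|T|=n$. Set $b_x:=n$ for $x\in T$ and $b_x:=3n$ for $x\in W\setminus T$. These supplies sum to $4n^2$ and are therefore feasible.

Consider the sinks $t_{xy}$ with $x\in T$ for which $y\in T$ or $\{x,y\}\in\delta(T)$. There are $n^2+|\delta(T)|$ of them, and every arc of length $0$ entering one of them starts in $T$. The total supply of $T$ is only $n^2$. Hence every flow for $b$, and in particular an optimal one, sends at least $|\delta(T)|$ units along arcs of length $1$. □

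**Lemma 2.** *From every feasible solution $(b,f)$ of $I_H$, a set $T\subseteq W$ with $|\delta(T)|\ge c(b,f)$ can be computed in polynomial time.*

*Proof.* Write $b_x=n+2np_x$ for $x\in W$. Then $p_x\in[0,1]$ and $\sum_{x\in W}p_x=n$. Let every sink $t_{xy}$ receive
$$r_{xy}:=\max\{p_y-p_x,\,0\}\in[0,1]$$
units from $y$ and the remaining $1-r_{xy}$ units from $x$. This is a flow for $b$, since source $x$ sends out
$$
\sum_{y\in W}(1-r_{xy}+r_{yx})=\sum_{y\in W}(1+p_x-p_y)=2n+2np_x-n=b_x .
$$
It pays $r_{xy}+r_{yx}=|p_x-p_y|$ for each edge $\{x,y\}\in E$, and nothing else.

For $\theta\in[0,1]$, let $T_\theta:=\{x\in W\mid p_x>\theta\}$. The values of $\theta$ for which an edge $\{x,y\}$ lies in $\delta(T_\theta)$ form an interval of length $|p_x-p_y|$. As $f$ is a cheapest flow for $b$, we obtain
$$
c(b,f)\le\sum_{\{x,y\}\in E}|p_x-p_y|=\int_0^1|\delta(T_\theta)|\,d\theta\le\max_{\theta\in[0,1]}|\delta(T_\theta)| .
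$$
There are at most $2n+1$ distinct sets $T_\theta$. We list them by sorting the supplies and return one with the largest cut. □

**Corollary 1.** *The optimal value of $I_H$ equals $\mu(H)$.*

**Theorem 1 (restated).** *MaxTP, MaxMCF, and MaxMCF-CC are strongly NP-hard and APX-hard, even on complete bipartite networks with lengths in $\{0,1\}$ and all demands fixed to one unit.*

*Proof.* The instance $I_H$ is built in polynomial time, and its lengths and interval bounds are integers of absolute value at most $3n$. So Corollary 1 and Theorem 2 give strong NP-hardness.

By Corollary 1 and Lemma 2, a feasible solution of $I_H$ that attains a fraction $\rho$ of the optimum yields, in polynomial time, a cut of size at least $\rho\,\mu(H)$. Discarding the added vertices gives a cut of the same size in the input graph. The reduction thus preserves approximation ratios, and APX-hardness follows from Theorem 2.

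Finally, $I_H$ is an instance of all three problems. □

If finite capacities are desired for MaxMCF-CC, one may put $c_a:=1$ on every arc. This excludes no flow, because every sink receives exactly one unit.

## 5 INAPPROXIMABILITY WITHIN ANY FACTOR

Two more nodes allow us to subtract a prescribed number from the optimal value. This leads to the next theorem, which uses only the NP-completeness part of Theorem 2.

**Theorem 3.** *It is strongly NP-hard to distinguish MaxTP instances of optimal value $0$ from those of optimal value at least $1$, even on complete bipartite networks with lengths in $\{0,1\}$. Consequently, unless P = NP, no polynomial-time algorithm for MaxTP, MaxMCF, or MaxMCF-CC guarantees a positive fraction of the optimum, even a fraction depending on the input size.*

For an integer $k\ge0$, we obtain $I_{H,k}$ from $I_H$ by adding a source $s$ with interval $[k,k]$ and a sink $t$ with interval $[-k,-k]$. Uncapacitated arcs of length $0$ lead from $s$ to all sinks, including $t$, and from all sources to $t$. The feasible supplies on $W$ are the same as before.

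**Lemma 3.** *The optimal value of $I_{H,k}$ equals $\max\{\mu(H)-k,\,0\}$.*

*Proof.* Choose the supplies as in Lemma 1 for a maximum cut. The $n^2+\mu(H)$ sinks considered there now receive at most $n^2+k$ units along arcs of length $0$. Since costs are nonnegative, this proves the lower bound.

Conversely, fix feasible supplies on $W$ and an optimal flow for them in $I_H$. By Corollary 1, its total flow $C$ on arcs of length $1$ is at most $\mu(H)$. Remove a total of $\gamma:=\min\{C,k\}$ units from these arcs. Whenever an amount is removed from an arc $(x,w)$, add it to both $(x,t)$ and $(s,w)$. Then send $k-\gamma$ units along $(s,t)$. The result meets all supplies and demands in $I_{H,k}$ and costs $C-\gamma\le\max\{\mu(H)-k,0\}$. □

*Proof of Theorem 3.* In the decision version of MaxCut we may assume that $K$ is an integer with $1\le K\le|E|$. By Lemma 3, the optimal value of $I_{H,K-1}$ is at least $1$ if $\mu(H)\ge K$, and it is $0$ otherwise. All lengths and interval bounds are polynomially bounded integers, so the first claim follows from Theorem 2. An algorithm guaranteeing a positive fraction of the optimum would return a solution of positive cost exactly when $\mu(H)\ge K$. This proves the second claim. □

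## 6 CONCLUSION AND OUTLOOK

One transportation network, analyzed by a count and an explicit flow, yields all hardness theorems of [10]. It also settles both questions posed at the end of that paper: MaxTP has no PTAS unless P = NP, and MaxMCF is APX-hard under the connectedness-condition.

Our networks are dense and use positive lower bounds on the supplies, whereas those in [10] are sparse and all their intervals contain zero. These features are not part of the theorems in question, but they matter in the gas application. The argument above does not determine how well MaxTP can be approximated when every interval contains zero, or when the network is planar.
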